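# MULTIPLIER RECOVERY BY GENERALIZED PENALTY METHODS WITHOUT A CONSTRAINT QUALIFICATION: SHARP BOUNDS AND COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex problems in Hilbert space with a pointwise inequality constraint whose values have a prescribed modulus of continuity. Under Slater's condition, the multiplier estimates produced by differentiable penalty functions are bounded in $L^1$. We assume only that a measure-valued multiplier exists, and we determine the exact worst-case order of growth of the estimates for every such penalty method. This gives a necessary and sufficient condition for boundedness. The quadratic, exponential and combined logarithmic-quadratic penalties all fail, even for $C^\infty$ data, and no method succeeds for all continuous data. For a given modulus, a suitably shifted quadratic penalty recovers multipliers of least norm. Finally we consider Poisson control with the state constraint $y\le0$ in dimension at most three. We give a boundary condition on the desired control which keeps the quadratic penalty multipliers bounded, and we show that it is sharp on the ball.

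**Key words.** Pointwise constraints, penalty methods, measure-valued multipliers, constraint qualification, Moreau–Yosida regularization.

**AMS subject classifications.** 49M30, 49N15, 90C34, 90C48

## 1. Introduction

The subject of this paper is the convex program

$$(P)\qquad \min_{z\in Z}J(z)\quad\text{subject to}\quad G(z)(x)\le0\ \text{ for all }x\in\bar\Omega,$$

where $Z$ is a Hilbert space and $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. A linear equation $Ez=0$ can be included by taking its kernel for $Z$.

We fix a *modulus* $\omega$, that is, a concave increasing bijection of $[0,\infty)$. The space $C^\omega(\bar\Omega)$ consists of the functions satisfying $|f(x)-f(x')|\le L\omega(|x-x'|)$ for some $L$. Its norm is $\|f\|_\infty$ plus the least such $L$. Our hypotheses are the following.

**(P1)** The problem has a feasible point.

**(P2)** $J:Z\to\mathbb R$ is continuous, and $J-\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha>0$.

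**(P3)** The function $z\mapsto G(z)(x)$ is convex for every $x$, and $G$ maps bounded subsets of $Z$ to bounded subsets of $C^\omega(\bar\Omega)$.

Then (P) has a unique solution $\bar z$. A *multiplier* is a finite nonnegative Borel measure $\lambda$ on $\bar\Omega$ such that

$$J(z)+\langle\lambda,G(z)\rangle\ge J(\bar z)\qquad\text{for all }z\in Z. \tag{1.1}$$

Equivalently, $\langle\lambda,G(\bar z)\rangle=0$ and $\bar z$ minimizes the Lagrangian. We write $\|\lambda\|_1$ for the total mass, and we identify integrable functions with measures.

**Example 1.** Let $d\le3$, $\beta>0$ and $y_d,u_d\in L^2(\Omega)$. Consider

$$\min\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\beta2\|u-u_d\|_{L^2}^2\quad\text{subject to}\quad-\Delta y=u,\quad y\in H^1_0(\Omega),\quad y\le0 .$$

The solution operator $S:u\mapsto y$ is bounded from $L^2(\Omega)$ into a Hölder space [7, Theorems 8.16 and 8.29]. Hence (P1)–(P3) hold with $Z=L^2(\Omega)$, $G=S$ and $\alpha=\beta$. Since every state vanishes on $\partial\Omega$, there is no Slater point, that is, no $z$ with $\max G(z)<0$.

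Gfrerer [6] introduced a general class of penalty methods and proved that their solutions converge to $\bar z$ without any constraint qualification. A method with differentiable penalty functions also produces multiplier estimates $\lambda_q$. Their weak-$*$ limit points are multipliers [6, Theorem 4.2]. They are bounded under a constraint qualification [6, Proposition 4.3], which in $C(\bar\Omega)$ is Slater's condition. Thus the existence of a multiplier is necessary for boundedness, and Slater's condition is sufficient. We ask for which penalty methods the necessary condition is already sufficient.

For the quadratic penalty $\frac\gamma2\int_\Omega(G(z)^+)^2$ one might expect no difficulty. If there is a multiplier $\lambda\in L^2$, then $\|\lambda_\gamma\|_{L^2}\le\|\lambda\|_{L^2}$; this classical fact also follows from (2.3) below. For measures the expectation is wrong.

**Example 2.** Let $\Omega=(0,1)$, $Z=\mathbb R$, $J(z)=\frac12(z-1)^2$ and $G(z)(x)=xz-x^5(1-x)$. Then $\bar z=0$, and the multipliers are $\delta_1+c\,\delta_0$ with $c\ge0$. The penalized solution $z=z_\gamma$ is positive, tends to $0$ and satisfies
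$$1-z=\int_0^1x\lambda_\gamma\,dx,\qquad \lambda_\gamma=\gamma G(z)^+.$$
The mass of $\lambda_\gamma$ on $(\frac12,1)$ is $O(\gamma z^2)$. On $(0,\frac12)$ we substitute $x=z^{1/4}\xi$ and obtain
$$1\sim\tfrac4{21}\gamma z^{7/4},\qquad\|\lambda_\gamma\|_1\sim\tfrac13\gamma z^{3/2}.$$
So $\|\lambda_\gamma\|_1$ grows like $\gamma^{1/7}$. The mass near $x=1$, where every multiplier has a unit atom, tends to zero.

Our main result associates with each penalty method an explicit number $\Lambda_q$, defined in (2.5). Under (P1)–(P3), the existence of a multiplier implies $\|\lambda_q\|_1=O(\Lambda_q)$. Whenever $\Lambda_q\to\infty$ along a sequence of parameters, a problem with one scalar variable attains this order along a subsequence. So the constraint qualification can be dropped exactly when $\Lambda_q$ is bounded.

We treat one constraint with continuous values. The control and gradient constraints considered in [6] are not covered by (P3) in general.

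Measure-valued multipliers for elliptic state constraints go back to Casas [3]. The multiplier bounds for penalty and barrier methods in [6], [9], [10], [12] all rest on a constraint qualification. For finitely many constraints, dual paths of general penalty methods were studied in [2].

The closest result without a constraint qualification that we know is due to Haeser, Hinder and Ye [8, Theorem 1], who extend work of Mizuno, Todd and Ye [11]. For finitely many constraints they show that interior point multipliers stay bounded if a multiplier exists and infeasibility decreases at the rate of the barrier parameter. Our comparison of two Lagrangians follows theirs, and so does the use of a shift. The estimate of a constraint violation through a modulus of continuity is taken from [10] and [12]. With a continuum of constraints a further scale enters, namely the height of a peak which the penalty term barely notices. We show that this scale cannot be avoided.

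Section 2 contains the upper bound and section 3 the matching examples. In section 4 we derive the criterion and apply it to specific penalty functions. Section 5 is devoted to Example 1.

## 2. An upper bound for the penalty multipliers

As in [6], let $Q$ be a topological space and let $\bar q\in Q$ be a non-isolated point with a countable base of neighborhoods. A *penalty method* is a family $(\psi_q)_{q\ne\bar q}$ with the following properties.

**(Q1)** $\psi_q:\mathbb R\to\mathbb R$ is convex, nondecreasing and differentiable.

**(Q2)** As $q\to\bar q$, we have $\psi_q(t)\to0$ for $t\le0$ and $\psi_q(t)\to\infty$ for $t>0$.

These are the assumptions of the duality theory in [6, section 4], without its growth restriction. The derivative $p_q:=\psi_q'$ is continuous, nonnegative and nondecreasing. Comparison with $(\psi_q(t)-\psi_q(0))/t$ gives

$$p_q(t)\to0\quad(t<0),\qquad p_q(t)\to\infty\quad(t>0). \tag{2.1}$$

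A convex function which is bounded on a ball is Lipschitz on the concentric ball of half the radius, with a constant controlled by the bound and the radius. Hence $G:Z\to C(\bar\Omega)$ is Lipschitz on bounded sets. Our hypotheses therefore imply those of [6, Corollary 2.7]. That result states that

$$(P_q)\qquad\min_{z\in Z}\ J(z)+\int_\Omega\psi_q(G(z)(x))\,dx$$

has a unique solution $\bar z_q$, and that $\bar z_q\to\bar z$ in norm. We set

$$G_q=G(\bar z_q),\qquad\lambda_q=p_q(G_q),\qquad V_q=\|G_q^+\|_\infty .$$

Let $L\ge1$ bound both the $C^\omega$-norm of $G(z)$ and the Lipschitz constant of $G$ on the unit ball around $\bar z$. We only consider $q$ for which $\bar z_q$ lies in this ball. In particular $V_q\le L\|\bar z_q-\bar z\|\to0$.

**LEMMA 2.1.** *Assume (P1)–(P3), (Q1) and (Q2). For all $z\in Z$,*

$$J(z)+\langle\lambda_q,G(z)\rangle\ge J(\bar z_q)+\langle\lambda_q,G_q\rangle+\tfrac\alpha2\|z-\bar z_q\|^2. \tag{2.2}$$

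*If $q_n\to\bar q$ and $\lambda_{q_n}$ converges weakly-$*$, then the limit is a multiplier. Every multiplier $\lambda$ satisfies*

$$\alpha\|\bar z_q-\bar z\|^2+\langle\lambda_q,G_q-G(\bar z)\rangle\le\langle\lambda,G_q\rangle\le\|\lambda\|_1V_q. \tag{2.3}$$

*Proof.* The first two assertions are essentially [6, Lemma 4.1 and Theorem 4.2]. For $0<s<1$, optimality of $\bar z_q$, convexity and monotonicity yield
$$0\le s\big(J(z)-J(\bar z_q)\big)+\int_\Omega\big[\psi_q\big(G_q+s(G(z)-G_q)\big)-\psi_q(G_q)\big].$$
Divide by $s$ and let $s\to0$. This shows that $\bar z_q$ minimizes $J+\langle\lambda_q,G(\cdot)\rangle$, and strong convexity gives (2.2).

Next,
$$\langle\lambda_q,G_q\rangle\ge\int_\Omega\big(\psi_q(G_q)-\psi_q(0)\big)\ge|\Omega|\big(\psi_q(-L)-\psi_q(0)\big)\to0 .$$
Passing to the limit in (2.2) therefore gives (1.1).

Finally, strong convexity of the Lagrangian gives $J(\bar z_q)+\langle\lambda,G_q\rangle\ge J(\bar z)+\frac\alpha2\|\bar z_q-\bar z\|^2$. Adding (2.2) with $z=\bar z$ proves (2.3). □

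We now define the quantities which govern $\|\lambda_q\|_1$. They depend only on $\psi_q$, $\omega$ and $d$. Put $\sigma(t)=(\omega^{-1}(t))^d$, and define $a_q>0$, $b_q\ge0$ and $r_q$ by

$$\sigma(a_q)\,p_q(a_q)=1,\qquad b_q=\max_{s\ge0}\big(s\,p_q(-s)-s^2\big),\qquad r_q=\max\{a_q,b_q\}. \tag{2.4}$$

Roughly speaking, $a_q$ is the height at which the narrowest admissible peak of $G_q$ generates unit mass. The number $b_q$ measures how much $\psi_q$ acts as a barrier. Define $t_q>0$ and $\Lambda_q$ by

$$t_q\,p_q(t_q)=r_q,\qquad\Lambda_q=p_q(t_q)=r_q/t_q. \tag{2.5}$$

For $q$ near $\bar q$ these equations have unique solutions by (2.1) and monotonicity, and $a_q\to0$. If $p_q(-1)\le1$, only $s\le1$ matters in (2.4), so that $b_q\le\psi_q(0)-\psi_q(-1)\to0$. Comparing $r_q/M$ with $t_q$ shows, for every $M>0$, that

$$\Lambda_q\le M\iff p_q(r_q/M)\le M. \tag{2.6}$$

Since $p_q(r_q)\ge1/\sigma(a_q)\to\infty$, it follows that $\Lambda_q\ge1$ near $\bar q$. None of these facts uses the concavity of $\omega$.

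**THEOREM 2.2.** *Assume (P1)–(P3), (Q1) and (Q2), and suppose that (P) has a multiplier. Then there is a constant $C$ such that, for all $q$ near $\bar q$,*
$$\|\bar z_q-\bar z\|^2+V_q\le Cr_q\qquad\text{and}\qquad\|\lambda_q\|_1\le C\Lambda_q .$$

*Proof.* Let $m$ be the mass of a multiplier and let $e=\|\bar z_q-\bar z\|$. We first bound the integrand in (2.3) from below.

Where $G_q\ge0$, we have $\lambda_q(G_q-G(\bar z))\ge\lambda_qG_q$. At a point where $G_q<0$, put $s=(G(\bar z)-G_q)^+$. Then $s\le Le$ and $G_q\le-s$. For $0<\eta\le1$, the definition of $b_q$ gives
$$\lambda_q\big(G(\bar z)-G_q\big)\le s\,p_q(-s)\le s\,p_q(-\eta s)\le b_q/\eta+\eta L^2e^2 .$$
Fix $\eta$ with $\eta L^2|\Omega|\le\alpha/2$, and put $C_1=|\Omega|/\eta$. Then (2.3) implies

$$\tfrac\alpha2e^2+\int_\Omega\lambda_qG_q^+\le mV_q+C_1b_q. \tag{2.7}$$

Since $\Omega$ is Lipschitz, there is $c_0>0$ with $|\Omega\cap B(x,\rho)|\ge c_0\rho^d$ for all $x\in\bar\Omega$ and $\rho\le1$. Centering the ball at a maximum point of $G_q$, we find

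$$\big|\{G_q\ge\max G_q-s\}\big|\ge c_0\,\sigma(s/L)\qquad\text{for }0<s\le L\omega(1). \tag{2.8}$$

Choose $K\ge1$ with $c_0K\ge2(m+1)$. Convexity of $\omega^{-1}$ gives $\sigma(Kt)\ge K\sigma(t)$. If $V_q\ge2LKa_q$, then (2.8) with $s=V_q/2$ yields
$$\int_\Omega\lambda_qG_q^+\ge c_0\,\sigma(Ka_q)\,p_q(a_q)\,\frac{V_q}2\ge(m+1)V_q ,$$
and (2.7) gives $V_q\le C_1b_q$. Thus $V_q\le Cr_q$ in every case, and the left side of (2.7) is at most $Cr_q$.

Splitting $\Omega$ at the level $t_q$, we conclude that
$$\|\lambda_q\|_1\le|\Omega|\,p_q(t_q)+\frac1{t_q}\int_\Omega\lambda_qG_q^+\le C\Lambda_q .\qquad\square$$

For the quadratic penalty and $\omega(t)=t^\theta$, the bound on $V_q$ is $C\gamma^{-\theta/(\theta+d)}$. This is the order obtained in [10] under Slater's condition.

## 3. Sharpness of the bound

Given a sequence $q_n\to\bar q$, we replace the index $q_n$ by $n$.

**THEOREM 3.1.** *Assume (Q1) and (Q2), and let $q_n\to\bar q$ with $\Lambda_n\to\infty$. Each of the following holds for some problem with $Z=\mathbb R$ and $J(z)=\frac12(z-m)^2$ which satisfies (P1)–(P3) and has a multiplier.*

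*(a) $\limsup_n\|\lambda_n\|_1/\Lambda_n>0$.*

*(b) The constraint is affine, $G(z)=zA-\varphi$ with $A\in C_c^\infty(\Omega)$ and $\varphi\in C^\omega(\bar\Omega)$, and*
$$\limsup_n\frac{\|\lambda_n\|_1}{\rho_n\Lambda_n}=\infty,$$
*where $(\rho_n)$ is any positive null sequence given in advance.*

*If $\Lambda_n$ is formed with $\omega(t)=t^2$ in place of a modulus, then (b) holds with $\varphi\in C_c^\infty(\Omega)$.*

The construction has two parts. The first pushes $\bar z_n$ to the right of the solution $0$. The second consists of constraints with very small slopes, which can resist this push only with very large multipliers.

*Proof.* After passing to a subsequence, one of three cases occurs:

1. $b_n\le a_n\le1$ for all $n$;
2. $b_n>a_n$ for all $n$, and $p_n(0)/\Lambda_n\to0$;
3. $\inf_np_n(0)/\Lambda_n>0$.

In case 3 take $m=0$ and $G=0$. Then $\lambda_n\equiv p_n(0)$, and all assertions follow. We turn to cases 1 and 2.

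Choose pairwise disjoint open balls $D_0,D_1,\dots$ in a compact subset of $\Omega$, and let $x_0$ be the center of $D_0$. Choose $\chi_k,\tilde\chi_k\in C_c^\infty(D_k)$ with values in $[0,1]$, such that $\chi_k=1$ on a ball $E_k$ concentric with $D_k$ and $\tilde\chi_k=1$ on $\operatorname{supp}\chi_k$.

*Step 1: the constraint on $D_0$.* For $m\ge0$ and functions $A_0,\varphi_0$ supported in $D_0$, put
$$F_n(z)=m-z-\int_\Omega A_0\,p_n(zA_0-\varphi_0).$$
This function is decreasing in $z$. We choose $m$, $A_0$, $\varphi_0$ and positive numbers $c,\zeta_n,f_n$ such that

$$F_n(\zeta_n)\ge f_n,\qquad f_n\zeta_n\ge c\,r_n,\qquad\zeta_n\to0,\qquad t_n/\zeta_n\to0, \tag{3.1}$$

and such that, for every fixed $\tau>0$,

$$p_n(-\tau)\le f_n/c\quad\text{for all large }n. \tag{3.2}$$

In case 1 take
$$A_0=\chi_0,\qquad\varphi_0(x)=2\tilde\chi_0(x)\,\omega(|x-x_0|),\qquad m=2^d+2|\Omega|+2,$$
together with $\zeta_n=a_n=r_n$ and $f_n=c=1$. A modulus is subadditive, so $\varphi_0\in C^\omega(\bar\Omega)$. For $\omega(t)=t^2$, the function $\varphi_0$ is smooth.

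The set where $\omega(|x-x_0|)\le a_n$ has measure at most $2^d\sigma(a_n)$. On it, the integrand in $F_n(a_n)$ is at most $p_n(a_n)$. On the rest of $\operatorname{supp}\chi_0$ the integrand is at most
$$p_n(-a_n)\le a_n+b_n/a_n\le2 .$$
Hence $F_n(a_n)\ge m-1-2^d-2|\Omega|=1$. Further $t_n/\zeta_n=1/\Lambda_n\to0$, and (3.2) follows from (2.1).

In case 2 let $s_n>0$ attain the maximum defining $b_n=r_n$. Then $p_n(-s_n)\ge s_n$, so $s_n\to0$ by (2.1). With $c_1=\frac12\min\{1,\int\chi_0\}$ take
$$A_0=-\chi_0,\quad\varphi_0=0,\quad m=0,\quad\zeta_n=c_1s_n,\quad f_n=c_1p_n(-s_n),\quad c=c_1^2 .$$
Then $F_n(\zeta_n)\ge-c_1s_n+2c_1p_n(-s_n)\ge f_n$ and $f_n\zeta_n\ge c\,b_n$. Moreover,
$$\frac{t_n}{\zeta_n}=\frac{b_n}{c_1s_n\Lambda_n}\le\frac{p_n(0)}{c_1\Lambda_n}\to0 .$$
Finally, (3.2) holds as soon as $s_n\le\tau$.

*Step 2: a sparse subsequence.* For part (a), fix any positive null sequence $(\rho_n)$. We select $n_1<n_2<\cdots$ and write
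$$\tau_k=t_{n_k},\qquad\epsilon_k=2t_{n_k}/\zeta_{n_k},\qquad\epsilon_0=c/(2|\Omega|).$$
By (3.1) and (3.2), we can take each $n_k$ so large that

$$\epsilon_k\le\epsilon_{k-1},\qquad\epsilon_k\|\chi_k\|_{C^k}+\tau_k\|\tilde\chi_k\|_{C^k}\le2^{-k},\qquad k\rho_{n_k}\le\min\{|E_k|,c/4\}, \tag{3.3}$$

$$\epsilon_j\zeta_{n_k}\le\tau_j/2,\qquad p_{n_k}(-\tau_j/2)\le f_{n_k}/c\qquad(1\le j<k). \tag{3.4}$$

Both constraints defined below satisfy $G(0)\le0$ and equal $zA_0-\varphi_0$ on $D_0$. In both cases $J(z)+m\,G(z)(x_0)=J(0)+\frac12z^2$. Hence $\bar z=0$, and $m\delta_{x_0}$ is a multiplier.

*Step 3: proof of (a).* Put
$$\Gamma(z)=\sup_{j\ge1}(\epsilon_jz-\tau_j)^+,\qquad G(z)=zA_0-\varphi_0+\Gamma(z)\chi_1 .$$
The function $\Gamma$ is convex and Lipschitz, so (P3) holds. Let $n=n_k$.

If $\bar z_n\ge\zeta_n$, then $\Gamma(\bar z_n)\ge t_n$, and so $\|\lambda_n\|_1\ge|E_1|\Lambda_n$.

Suppose that $\bar z_n<\zeta_n$. By (3.4), the terms with $j<k$ vanish on $(-\infty,\zeta_n]$, so $\Gamma$ has Lipschitz constant at most $\epsilon_k$ there. The right derivative of the objective of $(P_{q_n})$ at $\bar z_n$ is nonnegative. Consequently
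$$f_n\le F_n(\bar z_n)\le\epsilon_k\|\lambda_n\|_1 ,$$
which gives $\|\lambda_n\|_1\ge f_n\zeta_n/(2t_n)\ge c\Lambda_n/2$.

*Step 4: proof of (b).* Put
$$A=A_0+\sum_{j\ge1}\epsilon_j\chi_j,\qquad\varphi=\varphi_0+\sum_{j\ge1}\tau_j\tilde\chi_j .$$
By (3.3), both series define functions in $C_c^\infty(\Omega)$. Let $n=n_k$.

If $\bar z_n\ge\zeta_n$, then $G_n\ge t_n$ on $E_k$, and so $\|\lambda_n\|_1\ge|E_k|\Lambda_n$.

Suppose that $\bar z_n<\zeta_n$. For $1\le j<k$, condition (3.4) gives $G_n\le-\tau_j/2$ on $\operatorname{supp}\chi_j$, and hence $\lambda_n\le f_n/c$ there. The optimality condition for $(P_{q_n})$ yields
$$f_n\le F_n(\bar z_n)=\sum_{j\ge1}\epsilon_j\int_\Omega\chi_j\lambda_n\le\frac{\epsilon_0|\Omega|f_n}c+\epsilon_k\|\lambda_n\|_1=\frac{f_n}2+\epsilon_k\|\lambda_n\|_1 .$$
Thus $\|\lambda_n\|_1\ge c\Lambda_n/4$.

In either situation, (3.3) gives $\|\lambda_{n_k}\|_1\ge k\rho_{n_k}\Lambda_{n_k}$. □

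In case 1 the feasible set is $\mathcal F=(-\infty,0]$ and $G(z)(x_0)=z$. These examples therefore satisfy the global error bound $\operatorname{dist}(z,\mathcal F)\le\|G(z)^+\|_\infty$. For methods with $b_q\le a_q$, even such an error bound does not improve the estimate of $\|\lambda_q\|_1$.

## 4. Penalty methods which recover multipliers

We say that a method *recovers multipliers* on a class of problems if $\limsup_{q\to\bar q}\|\lambda_q\|_1<\infty$ for every problem in the class which has a multiplier. For such a problem, every sequence $q_n\to\bar q$ then has a subsequence along which $\lambda_{q_n}$ converges weakly-$*$ to a multiplier, by Lemma 2.1.

**THEOREM 4.1.** *For a modulus $\omega$ and a method satisfying (Q1) and (Q2), the following are equivalent.*

1. *The method recovers multipliers on the class (P1)–(P3).*
2. *It does so on the subclass with $Z=\mathbb R$, quadratic $J$ and affine $G$.*
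3. *There is $M>0$ such that $\psi_q'(r_q/M)\le M$ for all $q$ near $\bar q$.*

*Proof.* By (2.6), condition 3 says that $\Lambda_q$ is bounded near $\bar q$. So 3 implies 1 by Theorem 2.2, and 1 clearly implies 2. If 3 fails, there is a sequence $q_n\to\bar q$ with $\Lambda_n\to\infty$. Theorem 3.1(b) with $\rho_n=1/\Lambda_n$ then shows that 2 fails. □

**COROLLARY 4.2.** *For every method satisfying (Q1) and (Q2) there is a problem with $Z=\mathbb R$, $J(z)=\frac12(z-m)^2$ and $G(z)=zA-\varphi$, where $A\in C_c^\infty(\Omega)$ and $\varphi\in C(\bar\Omega)$, which has a multiplier and satisfies $\limsup_{q\to\bar q}\|\lambda_q\|_1=\infty$.*

*Proof.* By (2.1) we can choose $q_n\to\bar q$ with $p_n(2^{-n}/n)>n$. Define a modulus by
$$\omega^{-1}(t)=\sum_{j\ge1}c_j\,(t-2^{-j})^+,\qquad c_j=2^{-j}\min_{n\le j}\,p_n(2^{-n})^{-1/d}.$$
Then $\sigma(2^{-n})p_n(2^{-n})\le1$, so $r_n\ge a_n\ge2^{-n}$. By (2.6) we have $\Lambda_n>n$, and Theorem 3.1(b) with $\rho_n=1/\Lambda_n$ applies. □

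We now evaluate $\Lambda_q$ for $\sigma(t)=t^\nu$ with $\nu>0$. The value $\nu=d/\theta$ corresponds to Hölder continuity of order $\theta\in(0,1]$. The value $\nu=d/2$ corresponds to the smooth examples in Theorem 3.1.

1. *Power penalties.* Let $p_q(t)=\gamma(t^+)^k$ with $k>0$ and $\gamma\to\infty$. Then $b_q=0$ and $a_q=\gamma^{-1/(k+\nu)}$, which gives
$$\Lambda_q=\gamma^{\nu/((k+1)(k+\nu))}.$$
For the quadratic penalty and Hölder data, the worst-case order is therefore $\gamma^{d/(2d+2\theta)}$.

2. *The combined logarithmic-quadratic penalty* [6, (2.2)]. For $t\ge0$ its derivative is $p_q(t)=\kappa(t+2\epsilon)/\epsilon^2$. Thus $p_q(Mt)\le Mp_q(t)$ for $M\ge1$. Taking $M=\Lambda_q$ and $t=t_q$, we obtain
$$\Lambda_q^2\ge p_q(r_q)\ge a_q^{-\nu}\to\infty .$$
This holds for every coupling of $\kappa$ and $\epsilon$ that satisfies (Q2).

3. *Exponential penalties.* Let $\psi_q(t)=\tau^{1+\mu}e^{t/\tau}$ with fixed $\mu\ge0$ and $\tau\to0$. Put $\ell=\ln(1/\tau)$. We have $b_q\le\tau$ and $a_q=\tau w$, where $w+\nu\ln w=(\nu+\mu)\ell$. Hence $r_q=a_q$ for small $\tau$, and (2.5) becomes
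$$\Lambda_q(\ln\Lambda_q+\mu\ell)=w\sim(\nu+\mu)\ell .$$
For the usual choice $\mu=0$ we get $\Lambda_q\sim\nu\ell/\ln\ell\to\infty$. For every $\mu>0$ we get $\Lambda_q\to1+\nu/\mu$, so this variant recovers multipliers for all Hölder exponents at once.

4. *The shifted quadratic penalty.* Let $p_q(t)=\gamma(t-\tau)^+$ with $\gamma\to\infty$ and $0<\tau\to0$. Put $a^0=\gamma^{-1/(1+\nu)}$. Then
$$b_q=0,\qquad a^0\le a_q\le\tau+a^0,\qquad t_q=\tau+\Lambda_q/\gamma .$$
Hence $\Lambda_q\le1+a^0/\tau$. Conversely, $\Lambda_q\le M$ implies $a^0\le M\tau+M^2/\gamma$, and $1/\gamma=o(a^0)$. So $\Lambda_q$ is bounded if and only if $\liminf\gamma\tau^{1+\nu}>0$.

By the last assertion of Theorem 3.1, the power, logarithmic-quadratic and usual exponential penalties all fail on affine problems with $C^\infty$ data.

The shift $\tau=\gamma^{-\theta/(\theta+d)}$ repairs the quadratic penalty for Hölder exponent $\theta$. It changes $r_q$, and with it the primal bound of Theorem 2.2, by at most a factor of two. A slightly larger shift also detects whether a multiplier exists.

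**PROPOSITION 4.3.** *Assume (P1)–(P3). Let $\psi_q(t)=\frac\gamma2((t-\tau)^+)^2$, where $0<\tau\to0$ and $\gamma\tau\,\sigma(\epsilon\tau)\to\infty$ for every $\epsilon>0$. Then*
$$\lim_{q\to\bar q}\|\lambda_q\|_1=m^*:=\inf\{\|\lambda\|_1:\ \lambda\text{ is a multiplier}\},$$
*where $\inf\emptyset=\infty$. Every weak-$*$ limit of a sequence $\lambda_{q_n}$ with $q_n\to\bar q$ is a multiplier of least mass.*

*Proof.* Mass is preserved under weak-$*$ convergence of nonnegative measures on $\bar\Omega$. Weak-$*$ compactness and Lemma 2.1 therefore give $\liminf\|\lambda_q\|_1\ge m^*$.

Now let $\lambda$ be a multiplier. Near $\bar q$ we have $r_q=a_q\le2\tau$ and $t_q\ge\tau$. So $\Lambda_q\le2$, and $\|\lambda_q\|_1$ is bounded by Theorem 2.2.

Fix $\epsilon>0$. If $V_q\ge(1+2\epsilon)\tau$, then (2.8) gives $\|\lambda_q\|_1\ge c_0\epsilon\gamma\tau\,\sigma(\epsilon\tau/L)$. This is impossible near $\bar q$, so $\limsup V_q/\tau\le1$.

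Since $\lambda_q$ vanishes where $G_q\le\tau$, inequality (2.3) gives $\tau\|\lambda_q\|_1\le\|\lambda\|_1V_q$. Hence $\limsup\|\lambda_q\|_1\le\|\lambda\|_1$, and both assertions follow. □

## 5. The state constrained control problem

The constraints in section 3 are strongly dependent, since they all act on one variable. In Example 1 the control acts on all of $\Omega$, and every function in $C_c^\infty(\Omega)$ is a state. A multiplier is therefore uniquely determined in $\Omega$, and its part on $\partial\Omega$ has no effect. We show that recovery can nevertheless fail, and we locate the threshold for the quadratic penalty.

**Example 1 (revisited).** The penalized solution $u_\gamma$ is characterized by

$$\beta(u_\gamma-u_d)+S(y_\gamma-y_d+\lambda_\gamma)=0,\qquad y_\gamma=Su_\gamma,\qquad\lambda_\gamma=\gamma y_\gamma^+. \tag{5.1}$$

Comparison with $u=0$ shows that $\|u_\gamma\|_{L^2}$, and hence $\|y_\gamma\|_\infty$, is bounded independently of $\gamma$.

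Let $h=S1$, which is positive in $\Omega$. On the unit ball, $h=(1-|x|^2)/(2d)$ is comparable to the distance from the boundary.

The next proof uses the sign of $\int\lambda_\gamma(-\Delta y_\gamma)$, an idea familiar from the regularity theory of fourth-order obstacle problems; compare [5] and, for state constraints, [4]. We combine it with a weighted identity of Picone type, cf. [1].

**THEOREM 5.1.** *In Example 1 assume that $y_d\in L^\infty(\Omega)$ and that $u_d\le Kh$ almost everywhere for some constant $K$. Then $\sup_{\gamma>0}\|\lambda_\gamma\|_1<\infty$. In particular, a multiplier exists.*

*Proof.* We drop the index $\gamma$ and put $P=S\lambda\ge0$. By (5.1) and the maximum principle,

$$P+\beta u=\beta u_d+S(y_d-y)\le K'h, \tag{5.2}$$

with $K'>0$ independent of $\gamma$.

Let $h_\epsilon=h+\epsilon$ with $\epsilon>0$. For $w\in H_0^1\cap L^\infty$, both $f=w/h_\epsilon$ and $f^2$ belong to $H_0^1\cap L^\infty$. Since $\nabla w=h_\epsilon\nabla f+f\nabla h$ and $-\Delta h=1$,

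$$\int_\Omega\nabla w\cdot\nabla f=\int_\Omega h_\epsilon|\nabla f|^2+\frac12\int_\Omega f^2. \tag{5.3}$$

The choice $w=y^+$ gives
$$\int_\Omega\frac{\lambda u}{h_\epsilon}=\gamma\int_\Omega\nabla y^+\cdot\nabla\frac{y^+}{h_\epsilon}\ge0 .$$
From now on let $f=P/h_\epsilon$ and $I_\epsilon=\int_\Omega\lambda h/h_\epsilon$. Multiply (5.2) by $\lambda/h_\epsilon$, integrate, and use (5.3) with $w=P$. This yields

$$\int_\Omega h_\epsilon|\nabla f|^2\le\int_\Omega\lambda f\le K'I_\epsilon. \tag{5.4}$$

Next we test $-\Delta h=1$ with $f/h_\epsilon\ge0$ and with $1-\epsilon^2/h_\epsilon^2$. We obtain
$$\int_\Omega\frac{f|\nabla h|^2}{h_\epsilon^2}\le\int_\Omega\frac{\nabla f\cdot\nabla h}{h_\epsilon},\qquad2\epsilon^2\int_\Omega\frac{|\nabla h|^2}{h_\epsilon^3}\le|\Omega| .$$
Together with the Cauchy–Schwarz inequality, these give
$$I_\epsilon=\int_\Omega\nabla P\cdot\frac{\epsilon\nabla h}{h_\epsilon^2}\le2\epsilon\int_\Omega\frac{\nabla f\cdot\nabla h}{h_\epsilon}\le\Big(2|\Omega|\int_\Omega h_\epsilon|\nabla f|^2\Big)^{1/2}.$$
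By (5.4), $I_\epsilon\le2|\Omega|K'$. Letting $\epsilon\to0$, we find $\|\lambda\|_1\le2|\Omega|K'$. Lemma 2.1 then provides a multiplier. □

The linear decay of the bound on $u_d$ cannot be weakened by any unbounded factor, even if a multiplier is assumed to exist.

**THEOREM 5.2.** *In Example 1 let $\Omega$ be the unit ball in $\mathbb R^d$, $d\le3$, and let $y_d=0$ and $\beta>0$. Let $\Phi:(0,1]\to[1,\infty)$ be nonincreasing with $\Phi(t)\to\infty$ as $t\to0$. Then there is $u_d\in\bigcap_{r<\infty}W_0^{1,r}(\Omega)$ with*
$$|u_d(x)|\le(1-|x|)\,\Phi(1-|x|)$$
*such that a multiplier exists and $\limsup_{\gamma\to\infty}\|\lambda_\gamma\|_1=\infty$.*

*Proof.* We write radial functions in the variable $t=1-|x|$. Replacing $\Phi$ by a smaller function, we may assume $\Phi(t)\le1+|\ln t|$. The solutions and multipliers are positively homogeneous in $u_d$, so it suffices to achieve $|u_d|\le Ct\Phi(t)$ with some constant $C$.

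For a finite signed radial measure $\mu$ on $\Omega$, let $S\mu$ be its Green potential. By Gauss' theorem, the derivative of $S\mu$ at radius $r$ is $-\mu(B_r)/|\partial B_r|$ for almost every $r$. Hence

$$|(S\mu)'(t)|\le C|\mu|(\Omega),\qquad|S\mu(t)|\le C|\mu|(\Omega)\,t\qquad(0<t\le\tfrac12). \tag{5.5}$$

*Step 1: the data.* Put $\ell_0=\frac12$. For $k\ge1$ choose, in this order, positive numbers $R_k,N_k,\xi_k,\ell_k$ with
$$R_k\le\frac{\ell_{k-1}}4,\quad\Phi(2R_k)\ge k,\qquad N_k=4^kR_k^{-1/2},$$
$$\xi_k\le\frac{R_k}2,\quad\Phi(4\xi_k)\ge N_k^{10},\qquad\ell_k=\frac{\xi_k}{N_k}.$$
Let $\eta:\mathbb R\to[0,1]$ be smooth, with $\eta=1$ on $(-\infty,1]$ and $\eta=0$ on $[2,\infty)$. Define $s=\sum_ks_k$, where
$$s_k(t)=t^3\Big(\frac{t-\xi_k}{t+\xi_k}\Big)^2\Big(1-\eta\big(\tfrac t{\ell_k}\big)\Big)\Big(k\,\eta\big(\tfrac t{R_k}\big)+N_k^{10}\,\eta\big(\tfrac t{2\xi_k}\big)\Big).$$
The supports lie in the disjoint intervals $[\ell_k,2R_k]\subset(0,\frac14]$. We have $s\ge0$, $s(\xi_k)=0$, and $s=0$ on $[\ell_k/2,\ell_k]$.

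If $g$ is the squared quotient or one of the rescaled cutoffs, then $|t^ig^{(i)}(t)|\le C$ for $i\le3$, uniformly in $k$. The choice of $R_k$ and $\xi_k$ therefore gives

$$|s^{(i)}(t)|\le Ct^{3-i}\Phi(t)\qquad(0\le i\le3). \tag{5.6}$$

Let $\nu_k$ be the uniform probability measure on the sphere $\{t=\xi_k\}$. Put
$$\bar y=-s,\qquad\bar u=\Delta s,\qquad\bar\lambda=\sum_{k\ge1}2^{-k}\nu_k,\qquad u_d=\bar u+\beta^{-1}S(\bar y+\bar\lambda).$$
By (5.6), $|\bar u|\le Ct\Phi(t)$ and $|\nabla\bar u|\le C\Phi(t)$. The measure $\bar y+\bar\lambda$ vanishes for $t>\frac14$, so its potential is Lipschitz on $\bar\Omega$ and zero on $\partial\Omega$. Thus $u_d$ has the required regularity and bound.

Moreover, $\bar y=S\bar u\le0$, $\langle\bar\lambda,\bar y\rangle=0$ and $\beta(\bar u-u_d)+S(\bar y+\bar\lambda)=0$. Hence $\bar u$ is the solution, and $\bar\lambda$ is a multiplier of mass $1$.

*Step 2: consequences of boundedness.* Put $\gamma_k=\ell_k^{-4}$ and suppose that $\sup_k\|\lambda_{\gamma_k}\|_1<\infty$. From now on $C$ denotes constants independent of $k$, and we drop the indices $k$ and $\gamma_k$.

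The penalized solution is radial by uniqueness. Set $v=u-\bar u$ and $e=Sv=y+s$. By (5.1),

$$\beta v=S(\bar\lambda-\lambda-e). \tag{5.7}$$

By (5.5), $y=Su$ is Lipschitz on $[0,\frac12]$, uniformly in $k$, and $y(0)=0$. Let $V=\max_{t\le1/4}y^+$. Then $y\ge V/2$ on a subinterval of $[0,\frac12]$ of length $V/C$. Therefore $\gamma V^2\le C\|\lambda\|_1\le C$.

Since $\langle\lambda,y-\bar y\rangle\ge0$, inequality (2.3) gives $\beta\|v\|_{L^2}^2\le\langle\bar\lambda,y\rangle\le V$. Thus

$$\|v\|_{L^2}+\|e\|_{L^2}\le C\gamma^{-1/4}=C\ell. \tag{5.8}$$

By (5.5) and (5.7), $|v|\le Ct$ on $[0,\frac12]$. Integrating $((1-t)^{d-1}e')'=-(1-t)^{d-1}v$ twice, we obtain on this interval
$$|e(t)-e'(0)H(t)|\le Ct^3,\qquad H(t):=\int_0^t(1-\tau)^{1-d}\,d\tau\in[t,4t].$$
On $[\ell/2,\ell]$ we have $y=e$. If $e'(0)>0$, the bound on the mass of $\lambda$ in this shell gives
$$\gamma\ell\,\big(e'(0)\ell/2-C\ell^3\big)\le C .$$
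Since $\gamma=\ell^{-4}$, it follows that $e'(0)\le C\ell^2$ in every case. Consequently

$$e(t)\le Ct^3\qquad(\ell\le t\le\tfrac12). \tag{5.9}$$

*Step 3: the penalty misses the sphere $\{t=\xi\}$.* On $[2\xi,R]$ we have $s\ge kt^3/9$. By (5.9), $y=e-s<0$ there for large $k$.

On $[2\ell,2\xi]$ we have
$$s\ge N^{10}t^3\,\frac{(t-\xi)^2}{9\xi^2}.$$
So on this interval $y>0$ is possible only where $|t-\xi|\le C\xi N^{-5}$, and there $y\le C\xi^3$. Since $\gamma\xi^4=N^4$, for large $k$ we get

$$\int_{\{2\ell\le t\le R\}}t\,\lambda\,dx\le C\xi\cdot\gamma\xi^3\cdot\xi N^{-5}=C\,\xi/N=C\ell. \tag{5.10}$$

*Step 4: the contradiction.* Let $w=t\,\eta(2t/R)$. This function is smooth on $\bar\Omega$, satisfies $0\le w\le t$, and vanishes for $t\ge R$. Further $w(\xi)=\xi$ and $\|w\|_{L^2}+\|\Delta w\|_{L^2}\le CR^{-1/2}$.

Multiply (5.7) by $-\Delta w$ and integrate. Using (5.8) and (5.10), we find
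$$2^{-k}\xi\le\langle\bar\lambda,w\rangle=\int_\Omega\lambda w+\int_\Omega ew-\beta\int_\Omega v\,\Delta w\le2\ell\|\lambda\|_1+C\ell+C\ell R^{-1/2}\le C\,4^{-k}\xi .$$
This is false for large $k$. Hence the sequence $\|\lambda_{\gamma_k}\|_1$ is unbounded. □
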